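# Maximum likelihood for mis-specified score-driven filters: in-fill rates, limit distributions, and efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the in-fill limit theory for maximum likelihood estimation of all static parameters of a multivariate, non-linear score-driven filter. The data are driven by a latent diffusion, and the model density may be wrong. We assume smoothness, finite moments of the log-density derivatives, a symmetric gain that commutes with the scaling matrix, and an initial value accurate to order $n^{-1/4}$. The Kullback-Leibler (KL) optimum must be well separated, with a non-degenerate dynamic part and constant shape parameters. The likelihood is maximized over the numerically stable points of a fixed compact set, so no rate is imposed. With $n$ observations, the estimated gain has exact order $n^{-1/2}$, and its relative deviation from the KL-optimal gain is mixed normal at rate $n^{1/4}$. The intercept and mean-reversion estimates have unit-root type limits at rate $n$. Shape estimates converge at rate $n^{1/2}$, with an explicit asymptotic bias. The cumulative KL loss of the fitted filter is within $O_P(1)$ of the best in hindsight. If the density is correct with constant Fisher information, and the state innovations are Gaussian, homoskedastic and free of leverage, the estimated gain is asymptotically efficient in the underlying state-space model.

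*Keywords:* score-driven models, quasi maximum likelihood, state-space models, in-fill asymptotics, mixed normality, efficiency bounds.

## 1 Introduction

Score-driven models (Creal et al., 2013; Harvey, 2013) move a time-varying parameter in the direction of the latest score. Their main practical advantage over state-space models is a closed-form likelihood. Applied work first maximizes this likelihood over the gain, intercept, persistence and shape parameters. It then reads the fitted recursion as an estimate of a latent path. In simulations this works well even when the data come from a state-space model (Koopman et al., 2016).

Beutner, Lin and Lucas (2023), hereafter BLL, justify the second step. Extending Nelson (1992) and Nelson and Foster (1994), they show that a mis-specified filter tracks the KL-optimal path at rate $n^{-1/4}$, and they identify the best update. Their static parameters, however, are deterministic and shrink at prescribed rates. They leave open whether *estimated* parameters behave in this way. They also point out that a gain shrinking more slowly, as conjectured for GARCH by Jensen and Lange (2010), would change the convergence rate and make their minimum-variance filter degenerate.

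The literature on estimation does not settle the matter. Blasques et al. (2018, 2022) consider stationary data at a fixed frequency. Jensen and Lange (2010) prove that GARCH(1,1) estimates approach the integrated boundary, and study the rate by simulation. Livieri and Palmari (2026) show that the *population* risk-minimizing gain of a scalar filter with a bounded update converges to the locally optimal gain. Lillo et al. (2026) learn gains online. The closest distribution theory concerns linear filters for a diffusion observed with additive noise (Gloter and Jacod, 2001; Aït-Sahalia et al., 2005; Xiu, 2010).

This paper provides the estimation theory for non-linear filters of any dimension, under the smoothness, moment, identification and initialization conditions of Section 3. These allow a wrong density, a state of higher dimension than the filter, state-dependent volatility, and leverage.

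First, the likelihood selects the scale that BLL assume. At its global maximum over the stable parameters, every eigenvalue of the gain has exact order $n^{-1/2}$.

Second, we obtain the joint limit of all static parameter estimates. It involves three different rates. Shape parameters, such as degrees of freedom, are in general biased at the order of their standard error. This resembles the incidental parameter bias in panel models (Hahn and Newey, 2004).

Third, we prove two optimality results. Estimation adds only $O_P(1)$ to the cumulative KL loss. In correctly specified state-space models with constant information and independent, homoskedastic Gaussian state innovations, more is true. No regular estimator, including any based on the exact likelihood, estimates the state innovation covariance more precisely. The drift estimates also have the same limit as if the state were observed.

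Several of our tools are known. Poisson equations and the trade-off that defines an optimal tracking gain are standard in stochastic approximation (Benveniste et al., 1990). Maximizing over an empirically stable region follows Blasques et al. (2018). The rate $n^{1/4}$ for stochastic volatility parameters is due to Hoffmann (2002). For additive Gaussian noise, the efficiency bound and the use of blocks and sine bases appear in Gloter and Jacod (2001) and Bibinger et al. (2014). Our information bound also uses the idea of non-centered parameterizations (Papaspiliopoulos et al., 2007). The main new steps are a pathwise argument that locates every accurate filter without assuming contraction, and an expansion of the non-linear likelihood with a remainder that is bounded together with its derivatives.

Section 2 gives an example and Section 3 the set-up. Section 4 states the results, Section 5 applies them, and Section 6 concludes. All proofs are in the appendix.

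We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Rightarrow$ for weak convergence. Smooth means infinitely differentiable. Square brackets hold the arguments of multilinear forms. Unlabelled sums run over $0\le i<n$, and unlabelled time integrals over $[0,1]$. The constants $c,C>0$ may vary.

## 2 A motivating example

Consider the stochastic volatility model

$$y_{i+1}=e^{\psi_i/2}e_{i+1},\qquad \psi_{i+1}=\psi_i+n^{-1}(w^\circ-\kappa^\circ\psi_i)+n^{-1/2}B\eta_{i+1},$$

where $B>0$, the $e_i$ are Student's $t$ with $\nu^\circ$ degrees of freedom, and the $\eta_i$ are standard normal, all independent. Its likelihood is an $n$-dimensional integral. The statistician instead fits the Beta-$t$-EGARCH filter of Harvey (2013),

$$\theta_{i+1}=\theta_i+\omega-K\theta_i+\frac A2\left(\frac{(\nu+1)y_{i+1}^2}{\nu e^{\theta_i}+y_{i+1}^2}-1\right),\tag{2.1}$$

by maximizing the Student's $t$ likelihood over $(A,\omega,K,\nu)$.

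A heuristic calculation suggests where the maximum lies. The Fisher information for $\theta$ is $H=\nu^\circ/(2\nu^\circ+6)$. With $A=a/\sqrt n$, the filtering error has variance about $n^{-1/2}(a^2H+B^2)/(2aH)$. Each observation loses $H/2$ times the squared error in expected log-likelihood. The total loss is thus about $\sqrt n\,(aH+B^2/a)/4$, which is smallest at $a=W:=B/\sqrt H$.

This calculation presupposes the scale of $A$. It also ignores the terms of order $n^{1/4}$, which determine the distribution of $\hat A$, and those of order one, which determine the other estimates. The theory below gives

$$n^{1/4}(\sqrt n\hat A-W)\Rightarrow\mathcal N\Big(0,\frac{2W}{H}\Big),\qquad \sqrt n(\hat\nu-\nu^\circ)\Rightarrow\mathcal N\Big(\frac{-3W}{4\tilde H(\nu^\circ+3)(\nu^\circ+5)},\frac1{\tilde H}\Big),\tag{2.2}$$

where $\tilde H$ is the information for $\nu$ when the scale is unknown. The first variance is the efficiency bound of the stochastic volatility model. The negative mean in the second limit arises because filtering errors make the residuals look more fat-tailed.

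## 3 General set-up

We use the data generating process of BLL with time step $h=1/n$, assuming that the observations can be standardized so that their conditional law does not depend on $n$. The state lies in an open convex set $\Psi\subset\mathbb R^{k_\psi}$ and follows

$$\psi_{i+1}=\psi_i+n^{-1}f(\psi_i)+n^{-1/2}B(\psi_i)\eta_{i+1}.\tag{3.1}$$

Given the past $\mathcal F_i$, the pair $(y_{i+1},\eta_{i+1})$ has law $Q_{\psi_i}$, with $\mathbb E_\psi\eta=0$ and $\mathbb E_\psi\eta\eta^\top=I$. Its two components may be dependent. How the chain continues if it leaves $\Psi$ is immaterial.

The model has log-density $\ell(y,\phi)$, where $\phi=(\theta,\nu)$. The dynamic parameter $\theta$ lies in an open convex set $\Theta\subset\mathbb R^k$. The shape parameter $\nu$ lies in a compact convex set $\mathcal V\subset\mathbb R^r$, and $r=0$ is allowed. For a symmetric positive definite scaling $S(\phi)$, let $g(y,\phi)=S(\phi)\nabla_\theta\ell(y,\phi)$. The filter and its log-likelihood are

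$$\theta_{i+1}=\theta_i+\omega-K\theta_i+A\,g(y_{i+1},\phi_i),\qquad L_n(\lambda)=\sum\ell(y_{i+1},\phi_i),\tag{3.2}$$

where $\phi_i=(\theta_i,\nu)$ and $\lambda=(A,\omega,K,\nu)$. For $\theta\notin\Theta$ we set $\ell=-\infty$ and extend $g$ measurably.

**Assumptions:**

*DG.1 The functions $f$ and $B$ are smooth, and $\psi_0$ converges in law. The diffusion $\psi(t)$ with this initial law, drift $f$ and diffusion matrix $BB^\top$ stays in $\Psi$ on $[0,1]$.*

*DG.2 The functions $S$ and $\ell(y,\cdot)$ are smooth near $\Theta\times\mathcal V$. For all compact $\Psi_0\subset\Psi$ and $\Theta_0\subset\Theta$, and all $j,p\ge1$,*

$$\sup_{\psi\in\Psi_0}\mathbb E_\psi\Big[|\eta|^p+\sup_{\phi\in\Theta_0\times\mathcal V}|\nabla^j\ell(y,\phi)|^p\Big]<\infty .$$

*KL.1 There are a smooth map $\iota:\Psi\to\Theta$ and an interior point $\nu^\circ$ of $\mathcal V$ such that $\phi^\star=(\iota(\psi),\nu^\circ)$ satisfies*

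$$\mathbb E_\psi[\ell(y,\phi^\star)-\ell(y,\phi)]\ge c|\phi-\phi^\star|^2$$

*on each compact set of $(\psi,\phi)$. The expectation of every polynomial in $\eta$ and the derivatives $\nabla^j\ell(y,\phi^\star)$, $j\geq1$, is smooth in $\psi$.*

*KL.2 For each compact $\Psi_0$ there are a compact $\Theta_0\subset\Theta$ and $c,C>0$ such that $\max\{\ell(y,\phi)-\ell(y,\phi^\star),-C\}$ has mean at most $-c$ and bounded moments of each order, uniformly over $\psi\in\Psi_0$, $\theta\notin\Theta_0$ and $\nu\in\mathcal V$.*

*KL.3 Let $s=\nabla_\theta\ell(y,\phi^\star)$ and $u=(\partial\iota/\partial\psi^\top)B\eta$. The matrices $J=\mathbb E_\psi ss^\top$ and $\Sigma=\mathbb E_\psi uu^\top$ are positive definite on $\Psi$.*

*ML.1 Let $\mathcal S$ be a linear space of symmetric matrices that contains $I$ and whose elements commute with every $S(\phi)$. The parameter space $\Lambda$ is a fixed compact set on which $A\in\mathcal S$ is positive semidefinite and $\nu\in\mathcal V$. There are $\delta>0$ and a closed convex cone $\mathcal K$ with the following property. If $A\in\mathcal S$, $\|A\|+|\nu-\nu^\circ|\le\delta$, and $|\omega|+\|K\|$ is at most $\delta$ times the smallest eigenvalue of $A$, then $\lambda\in\Lambda$ if and only if $(\omega,K)\in\mathcal K$.*

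*ML.2 The initial value is $\mathcal F_0$-measurable and $\theta_0-\iota(\psi_0)=O_P(n^{-1/4})$.*

We write $\theta_i^\star=\iota(\psi_i)$, $\phi_i^\star=(\theta_i^\star,\nu^\circ)$ and $\theta^\star(t)=\iota(\psi(t))$.

Assumption DG.2 restricts the scores, not the data, so it permits heavy tails when the score is robust. KL.1 allows the expected score to have several roots. It requires the best shape parameter to be constant over time, which is no restriction if $r=0$ or the density is correct. KL.2 holds if, uniformly in $\psi\in\Psi_0$ and $\nu$, the log-likelihood ratio has an upper bound with all moments and tends to $-\infty$ in probability as $\theta$ leaves compact sets.

ML.1 covers a scalar gain with any scaling, a diagonal gain with diagonal scaling, and a full symmetric gain with scalar scaling. The cone represents constraints such as $K\ge0$. ML.2 asks for the accuracy of a static fit to $\sqrt n$ pre-sample observations.

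A non-invertible recursion can depend chaotically on its parameters, and we exclude this in a weak form. Fix $c_\ast\ge4$. Call $\lambda\in\Lambda$ *stable* if $L_n(\lambda)$ is finite and

$$\max_{i<n}|\theta_i(\lambda')-\theta_i(\lambda)|\le n^{-1},\qquad |L_n(\lambda')-L_n(\lambda)|\le1$$

for all $\lambda'\in\Lambda$ within distance $n^{-c_\ast}$ of $\lambda$. The estimator $\hat\lambda=(\hat A,\hat\omega,\hat K,\hat\nu)$ is any measurable stable point that maximizes $L_n$ over the stable points up to $o_P(1)$.

**Motivating example (continued).** Let $\nu\in[\nu_1,\nu_2]$ with $0<\nu_1<\nu^\circ<\nu_2$, and let $|\omega|\le1$, $0\le K\le1$ and $0\le A\le8/(\nu_2+1)$. On compact sets, the derivatives of $\ell$ are bounded by $C(1+|\log e^2|)$, where $e$ is the innovation. The log-likelihood ratio has the same upper bound and tends to $-\infty$ as $|\theta|\to\infty$. The family is identified and has positive definite information, so DG and KL hold. Matching the mean and variance of $\log y^2$ on the pre-sample gives ML.2.

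The right-hand side of (2.1) has slope in $[-1,1]$ as a function of $\theta_i$. Hence $\theta_i$ and $L_n$ have Lipschitz constants $O_P(n^2)$ and $O_P(n^3)$ in $\lambda$. With probability tending to one every parameter is stable, and $\hat\lambda$ is the ordinary maximum likelihood estimator. ■

## 4 Asymptotic theory

Throughout this section Assumptions DG.1–DG.2, KL.1–KL.3 and ML.1–ML.2 are in force. Put $\varepsilon=n^{-1/4}$ and define local coordinates $x=(a,w,\kappa,v)$ by

$$A=\varepsilon^2a,\qquad \omega=\varepsilon^3w,\qquad K=\varepsilon^3\kappa,\qquad \nu=\nu^\circ+\varepsilon v .$$

For $M>1$, let $\mathcal N_M$ be the set on which $a\in\mathcal S$, $M^{-1}I\le a\le MI$ and $|w|+\|\kappa\|+|v|\le M$. We identify $\lambda$ with its coordinates.

### 4.1 Rate selection

**Theorem 1 (Rate Selection)**
*Under Assumptions DG, KL and ML,*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathbb P(\hat\lambda\in\mathcal N_M)=1 .$$

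*In particular, $\sqrt n\hat A$ and its inverse are bounded in probability.*

BLL (Section 4.4) write the gain as $h^{\delta_\alpha/2}$ and report the range $0.75$–$0.88$ for $\delta_\alpha$ from Jensen and Lange (2010). Under our assumptions the likelihood selects $\delta_\alpha=1$, in every direction.

### 4.2 Weak convergence

The following quantities are functions of $\psi$, with $\ell$, $g$ and $S$ evaluated at $\phi^\star$. Let $\bar H=-\mathbb E_\psi\nabla^2\ell$, with blocks $H=H_{\theta\theta}$, $H_{\theta\nu}$ and $H_{\nu\nu}$. By KL.1, $\mathbb E_\psi\nabla\ell=0$ and $\bar H$ is positive definite. Define

$$\tilde s=\nabla_\nu\ell-H_{\nu\theta}H^{-1}s,\qquad \tilde H=H_{\nu\nu}-H_{\nu\theta}H^{-1}H_{\theta\nu},$$

$$G=aS,\qquad \zeta=Gs-u,\qquad b=w-\kappa\iota(\psi),\qquad \Pi=(GHG)^{-1}.$$

By ML.1, $G$ is symmetric and positive definite. The scaled filtering error has local mean

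$$m=H^{-1}(G^{-1}b-H_{\theta\nu}v).$$

For two gains $a$ and $a'$, its local cross-covariance $V(a,a')$ is the solution of

$$GHV+VHG'=\mathbb E_\psi\zeta\zeta'^\top,\tag{4.1}$$

where a prime denotes evaluation at $a'$.

The target for the gain is the minimizer $a_n$, over positive definite $a\in\mathcal S$, of

$$R_n(a)=\frac1{4n}\sum\operatorname{tr}\big(GJ+G^{-1}\Sigma\big)(\psi_i)=\frac14\operatorname{tr}\big(a\bar J_n+a^{-1}\bar\Sigma_n\big).\tag{4.2}$$

Here $\bar J_n$ and $\bar\Sigma_n$ are the path averages of $S^{1/2}JS^{1/2}$ and $S^{-1/2}\Sigma S^{-1/2}$. The function $R_n$ is coercive and has a positive definite Hessian. If $\mathcal S$ contains all symmetric matrices, then

$$a_n=\bar J_n^{-1/2}\big(\bar J_n^{1/2}\bar\Sigma_n\bar J_n^{1/2}\big)^{1/2}\bar J_n^{-1/2}.\tag{4.3}$$

Define $R$ and $a^\circ$ in the same way, using time integrals along $\psi(t)$.

Two further objects enter the limit. The first is the covariance kernel

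$$\Gamma(a,a')=\frac14\int\operatorname{tr}\Big\{V(a,a')^\top\,\mathbb E_\psi\big[(s+G^{-1}u)(s+G'^{-1}u)^\top\big]\Big\}\,dt .\tag{4.4}$$

The second is a bias term. Let $g_1$ and $g_2$ be the first two $\phi$-derivatives of $g$, let $\bar m=(m,v)$, and let $\partial_\eta$ denote the derivative in $\psi$ in the direction $B\eta$. Take $\xi\sim\mathcal N(0,V(a,a))$ independent of $(y,\eta)$, padded with $r$ zeros where needed. Set

$$\begin{aligned}\beta(\psi,x)=\mathbb E_\psi\Big\{&\tfrac12\nabla^3\ell[\bar m,\xi,\xi]-\tfrac12b^\top\Pi a g_2[\xi,\xi]-\tfrac12\xi^\top G^{-1}\big(ag_2[\bar m,\xi]-\kappa\xi\big)\\&-\tfrac12\zeta^\top G^{-1}\big(ag_1\bar m-\partial_\eta m\big)-\zeta^\top\partial_\eta(\Pi b)\Big\}.\end{aligned}\tag{4.5}$$

This expression is linear in $(w,\kappa,v)$. Finally, let $\mathcal M$ be a continuous martingale starting at zero, with $d[\mathcal M]=\mathbb E_\psi\tilde s\tilde s^\top dt$ and $d[\mathcal M,\psi]=\mathbb E_\psi\tilde s(B\eta)^\top dt$.

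**Theorem 2 (Asymptotic Distribution)**
*Under Assumptions DG, KL and ML, the following limits hold jointly with each other and with $\psi_{\lfloor n\cdot\rfloor}\Rightarrow\psi(\cdot)$.*

*(i) The gain satisfies*

$$n^{1/4}(\sqrt n\hat A-a_n)\Rightarrow R''(a^\circ)^{-1}Z,$$

*where, given $(\psi,\mathcal M)$, the vector $Z$ is centered normal on $\mathcal S$ with covariance $\Omega=\partial_a\partial_{a'}\Gamma(a^\circ,a^\circ)$.*

*(ii) The pair $(n\hat\omega,n\hat K)$ converges to the unique maximizer over $(w,\kappa)\in\mathcal K$ of*

$$\int b^\top\Pi\,d\theta^\star-\frac12\int b^\top\Pi b\,dt+\int\beta\big(\psi,(a^\circ,w,\kappa,0)\big)\,dt .$$

*The Itô integral is computed for fixed $a$, and $\Pi$ is then evaluated at $a=a^\circ$.*

*(iii) With $\beta$ evaluated at $a=a^\circ$,*

$$\sqrt n(\hat\nu-\nu^\circ)\Rightarrow\Big(\int\tilde H\,dt\Big)^{-1}\Big(\mathcal M(1)+\int\nabla_v\beta\,dt\Big).$$

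The estimation errors of the three groups of parameters thus have orders $n^{-3/4}$, $n^{-1}$ and $n^{-1/2}$. Apart from $\beta$, part (ii) is a weighted regression of the increments of the unobserved KL-optimal path on its level.

**Corollary 1**
*If $k=1$, then $(a^\circ)^2=\int(\Sigma/S)\,dt\big/\int SJ\,dt$. With $\varrho=\Sigma/((a^\circ S)^2J)$, the conditional variance of the limit in Theorem 2(i) is*

$$\frac{a^\circ}{4}\,\frac{\int(SJ^2/H)(1+2\varrho+5\varrho^2)\,dt}{\big(\int SJ\,dt\big)^2}.$$

*Neither expression depends on leverage.*

For $S=H=J=1$, this gives $n\hat A^2$ the asymptotic variance $3(\int\Sigma)^{3/2}+5\int\Sigma^2/(\int\Sigma)^{1/2}$. That is the formula of Xiu (2010) for the linear model with unit noise variance.

### 4.3 Optimality

The cumulative excess KL divergence of a filter is

$$\mathrm{KL}_n(\lambda)=\sum\mathbb E\big[\ell(y_{i+1},\phi_i^\star)-\ell(y_{i+1},\phi_i(\lambda))\mid\mathcal F_i\big],$$

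where the expectations are computed for fixed $\lambda$.

**Theorem 3 (Oracle Property)**
*Under Assumptions DG, KL and ML,*

$$\mathrm{KL}_n(\hat\lambda)-\inf_{\lambda\in\Lambda}\mathrm{KL}_n(\lambda)=O_P(1).$$

*Moreover, with $\lambda_n=(a_n/\sqrt n,0,0,\nu^\circ)$, we have $\theta_{\lfloor nt\rfloor}(\hat\lambda)-\theta_{\lfloor nt\rfloor}(\lambda_n)=O_P(n^{-1/2})$ for each $t\in[0,1]$.*

The infimum includes unstable parameters and may use the latent path. We next compare $\hat\lambda$ with estimators that use the true state-space model.

**Assumptions:**

*EF.1 We have $\Psi=\Theta=\mathbb R^k$ and $\iota(\psi)=\psi$, and under $Q_\psi$ the observation has log-density $\ell(\cdot,(\psi,\nu^\circ))$. The information matrix $\bar H=\mathbb E_\psi\nabla\ell\nabla\ell^\top$ does not depend on $\psi$, and $\sup_\psi\mathbb E_\psi|s|^4<\infty$.*

*EF.2 Under $Q_\psi$, the innovation $\eta$ is standard normal and independent of $y$. The matrix $B$ is constant and $f$ has a bounded derivative. The scaling is $S=I$, and $\mathcal S$ contains all symmetric matrices.*

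Information is constant in location models, log-scale models, and regressions with i.i.d. regressors. Let $W$ be the positive definite solution of $WHW=\Sigma$, which is the optimal gain in Corollary 1 of BLL. Given $H$, it is a smooth one-to-one reparameterization of the state innovation covariance $\Sigma$. On symmetric matrices $\dot W$, define the quadratic form

$$\mathcal I[\dot W,\dot W]=\tfrac12\operatorname{tr}(\dot WW^{-1}\dot WH).$$

We identify $\mathcal I$ with an operator through the trace inner product.

**Theorem 4 (Efficiency)**
*Suppose that EF.1–EF.2 hold in addition to DG, KL and ML.*

*(i) $n^{1/4}(\sqrt n\hat A-W)\Rightarrow\mathcal N(0,\mathcal I^{-1})$.*

*(ii) The pair $(n\hat\omega,n\hat K)$ converges to the maximizer over $\mathcal K$ of $\int b^\top\Sigma^{-1}d\psi-\frac12\int b^\top\Sigma^{-1}b\,dt$. This is the log-likelihood for the drift $b=w-\kappa\psi$ when the state is observed continuously.*

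*(iii) In Theorem 2(iii), $\mathcal M(1)\sim\mathcal N(0,\tilde H)$ is independent of $\psi$, and*

$$\beta=\tfrac12\mathbb E_\psi\nabla^3\ell[\bar v,\xi,\xi],\qquad \bar v=(-H^{-1}H_{\theta\nu}v,\,v),\qquad\xi\sim\mathcal N(0,W).$$

*(iv) Let $\psi_0$ and $\theta_0$ be non-random, and let $\Upsilon\ne0$ be symmetric. Let $T_n$ estimate $\operatorname{tr}(\Upsilon W)$ from $y_1,\dots,y_n$, possibly using $f$, $\nu^\circ$ and $\psi_0$. Suppose it is regular: under every sequence $W_n=W+n^{-1/4}\dot W$, the error $n^{1/4}(T_n-\operatorname{tr}(\Upsilon W_n))$ has the same limit law. Then this law has second moment at least $\mathcal I^{-1}[\Upsilon,\Upsilon]$. The estimator $\operatorname{tr}(\Upsilon\sqrt n\hat A)$ is regular and attains the bound.*

**Motivating example (continued).** Assumptions EF.1–EF.2 hold, with $\mathcal I=H/(2W)$. Write $\nu$ for $\nu^\circ$. The variable $e^2/(\nu+e^2)$ has a $\mathrm{Beta}(1/2,\nu/2)$ law, which gives

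$$\frac{H_{\theta\nu}}H=\frac{-2}{\nu(\nu+1)},\qquad\mathbb E\ell_{\theta\theta\theta}=H\frac{\nu-1}{\nu+5},\qquad\mathbb E\ell_{\theta\theta\nu}=\frac{\mathbb E\ell_{\theta\theta\theta}}\nu-\frac H{\nu+1}.$$

Hence $\partial_v\beta=-3W/(4(\nu+3)(\nu+5))$, and Theorem 4 yields (2.2). ■

## 5 Illustrative examples

In both examples the density may be mis-specified, and we maintain DG.1 and ML.2.

### 5.1 Time-varying regression coefficients

Let $y=(y_1,y_2)$ with $y_2=\psi^\top y_1+e$, and let $BB^\top$ be positive definite. The triples $(y_1,e,\eta)$ are i.i.d. with all moments. The regressor vector has a density and second moment matrix $\Sigma_1$. The error is independent of $y_1$, with mean zero and variance $\nu^\circ>0$. The state innovation may depend on both.

Use a Gaussian density with variance $\nu$ in a compact subinterval of $(0,\infty)$ around $\nu^\circ$. Take $S=\nu I$ and a full symmetric gain satisfying ML.1. Then $g=y_1(y_2-\theta^\top y_1)$ and $\iota(\psi)=\psi$. The log-likelihood ratio is at most $C(1+e^2)$, and it tends to $-\infty$ in probability as $|\theta|\to\infty$. The assumptions of Section 3 therefore hold. By (4.3) and Theorem 2,

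$$n^{1/4}\Big(n\hat\nu\,\hat A\Sigma_1\hat A-\frac1n\sum BB^\top(\psi_i)\Big)$$

has a centered mixed normal limit. The fitted gain thus estimates the quadratic covariation matrix of the unobserved coefficients.

### 5.2 GARCH(1,1)

Let $y=\iota(\psi)^{1/2}e$, with $\iota$ smooth and positive and $\Sigma>0$. The pairs $(e,\eta)$ are i.i.d. with all moments, $\mathbb Ee^2=1$, and $e$ has a bounded density. The Gaussian variance model with $S=2\theta^2$ has $g=y^2-\theta$. This is GARCH(1,1) with coefficients $\omega$, $A$ and $1-K-A$, each of which we let range over $[0,1]$. The log-likelihood ratio is at most $(e^2-1-\log e^2)/2$, and KL.2 follows.

By Theorem 2, the estimated persistence is $1+O_P(n^{-1})$. By Corollary 1, $\operatorname{Var}(e^2)\,n\hat A^2$ converges to the quadratic variation of $\log\theta^\star$.

These statements cover the ordinary quasi maximum likelihood estimator. At that estimator $\sum(\log\theta_i+y_{i+1}^2/\theta_i)=O_P(n)$, and with probability tending to one $n^{-3}\le y_i^2\le n^{1/2}$ for all $i$. Each summand is at least $\log y_{i+1}^2$, so each is at most $n^2$, which forces $\theta_i\ge n^{-6}$. The filter has Lipschitz constant at most $n^3$ in $\lambda$, so the estimator is stable for $c_\ast=20$.

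## 6 Conclusions

Under the conditions of Section 3, maximum likelihood places a mis-specified score-driven filter in the regime that in-fill theory assumes, and tunes it with bounded cumulative KL regret. The estimates have a joint limit law, with a bias in the shape parameters that conventional confidence intervals ignore. In the state-space models of Theorem 4, the closed-form likelihood loses no asymptotic precision about the state innovation covariance.

We have not treated jumps, singular $\Sigma$, non-symmetric gains or inaccurate initial values. The efficiency bound for state-dependent information also remains to be proved.

## References

Aït-Sahalia, Y., P. A. Mykland, and L. Zhang (2005). How often to sample a continuous-time process in the presence of market microstructure noise. *Review of Financial Studies 18*, 351–416.

Benveniste, A., M. Métivier, and P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

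Beutner, E., Y. Lin, and A. Lucas (2023). Consistency, distributional convergence, and optimality of score-driven filters. Tinbergen Institute Discussion Paper 23-051/III. Revised version in *Journal of Econometrics*, 2026.

Bibinger, M., N. Hautsch, P. Malec, and M. Reiß (2014). Estimating the quadratic covariation matrix from noisy observations: Local method of moments and efficiency. *Annals of Statistics 42*, 1312–1346.

Blasques, F., P. Gorgi, S. J. Koopman, and O. Wintenberger (2018). Feasible invertibility conditions and maximum likelihood estimation for observation-driven models. *Electronic Journal of Statistics 12*, 1019–1052.

Blasques, F., J. van Brummelen, S. J. Koopman, and A. Lucas (2022). Maximum likelihood estimation for score-driven models. *Journal of Econometrics 227*, 325–346.

Creal, D., S. J. Koopman, and A. Lucas (2013). Generalized autoregressive score models with applications. *Journal of Applied Econometrics 28*, 777–795.

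Ethier, S. N. and T. G. Kurtz (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli 1*, 59–79.

Gloter, A. and J. Jacod (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics 5*, 225–242.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica 72*, 1295–1319.

Harvey, A. C. (2013). *Dynamic Models for Volatility and Heavy Tails*. Cambridge University Press.

Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Processes and their Applications 97*, 147–170.

Jensen, A. T. and T. Lange (2010). On convergence of the QMLE for misspecified GARCH models. *Journal of Time Series Econometrics 2*(1).

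Koopman, S. J., A. Lucas, and M. Scharth (2016). Predicting time-varying parameters with parameter-driven and observation-driven models. *Review of Economics and Statistics 98*, 97–110.

Lillo, F., G. Livieri, and G. Palmari (2026). Online learning of scale parameters in score-driven filters. arXiv:2608.09218.

Livieri, G. and G. Palmari (2026). Proper-score observation-driven filters: Local precision and stationary tracking risk. arXiv:2608.02828.

Nelson, D. B. (1992). Filtering and forecasting with misspecified ARCH models I. *Journal of Econometrics 52*, 61–90.

Nelson, D. B. and D. P. Foster (1994). Asymptotic filtering theory for univariate ARCH models. *Econometrica 62*, 1–41.

Papaspiliopoulos, O., G. O. Roberts, and M. Sköld (2007). A general framework for the parametrization of hierarchical models. *Statistical Science 22*, 59–73.

Stroock, D. W. and S. R. S. Varadhan (1979). *Multidimensional Diffusion Processes*. Springer.

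Xiu, D. (2010). Quasi-maximum likelihood estimation of volatility with high frequency data. *Journal of Econometrics 159*, 235–250.

# Appendix

## A General asymptotic results

**Diffusion approximation.** We use the following case of Ethier and Kurtz (1986, Theorem 7.4.1). Let $X^n$ be the sum of a weakly convergent initial value, a predictable drift and a square-integrable martingale. Suppose the maximal jumps of the drift, the martingale and its predictable covariation tend to zero in $L^2$. Suppose also that the drift and the covariation differ from $\int_0^t\mathsf b(X^n)ds$ and $\int_0^t\mathsf c(X^n)ds$ by terms that vanish uniformly in probability. If $\mathsf b$ and $\mathsf c\geq0$ are smooth and bounded with bounded derivatives, then $X^n$ converges weakly to the diffusion with these coefficients. That diffusion is unique because $\mathsf c^{1/2}$ is Lipschitz (Stroock and Varadhan, 1979, Theorem 5.2.3).

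**Localization.** Fix a compact $\Psi_0\subset\Psi$. Choose a smooth map $\pi:\mathbb R^{k_\psi}\to\Psi$ that is the identity near $\Psi_0$ and constant outside a compact set. Compose $f$, $B$, $Q_\psi$ and $\iota$ with $\pi$, replace $\psi_0$ by $\pi(\psi_0)$, and truncate $(\theta_0-\theta_0^\star)/\varepsilon$ at a large constant.

The modified chain converges to a diffusion that agrees with $\psi(t)$ until it leaves $\Psi_0$. By DG.1 and ML.2, we can therefore arrange that the two models coincide and stay in $\Psi_0$ with limiting probability arbitrarily close to one. We compute in the modified model and draw conclusions on this event. All coefficient functions now have bounded derivatives, and $\bar H$, $J$ and $S$ are uniformly positive definite.

A subscript $i$ on a coefficient means evaluation at $\psi_i$, and $\mathbb E_i$ is expectation given $\mathcal F_i$. The symbol $U_{i+1}\ge1$ denotes an $\mathcal F_{i+1}$-measurable envelope, free of $\lambda$, whose conditional moments of each order are bounded by constants. Taylor's formula gives

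$$\theta_{i+1}^\star-\theta_i^\star=\varepsilon^2u_{i+1}+\varepsilon^4\tilde u_{i+1}+O(\varepsilon^6U_{i+1}),$$

where $\mu=\mathbb E_\psi\tilde u$ is the Itô drift of $\theta^\star(t)$.

**Order notation.** Fix $M$. A random field $Y_i(x)$ that is smooth on $\mathcal N_M$ is $\mathcal O(r_n)$ if it, and each of its $x$-derivatives, has $L^p$ norm $O(r_n)$ for every $p$, uniformly in $i$ and $x$. Orders multiply under products. Summing $n$ terms multiplies the order by $\varepsilon^{-4}$. For martingale differences, Burkholder's inequality reduces this factor to $\varepsilon^{-2}$. By Sobolev embedding, every $C^j(\mathcal N_M)$ norm of an $\mathcal O(r_n)$ field is $O(r_n)$ in every $L^p$.

**Lemma A.1**
*There is an adapted field $z_i(x)=\mathcal O(1)$ that, with probability tending to one, equals $(\theta_i-\theta_i^\star)/\varepsilon$ for all $i\le n$ and $x\in\mathcal N_M$. With $\bar z_i=(z_i,v)$, and with random coefficients evaluated at $(\psi_i,y_{i+1},\eta_{i+1})$,*

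$$z_{i+1}-z_i=\varepsilon\zeta+\varepsilon^2(b+ag_1\bar z_i)+\varepsilon^3\big(\tfrac12ag_2[\bar z_i,\bar z_i]-\kappa z_i-\tilde u\big)+\mathcal O(\varepsilon^4).\tag{A.1}$$

**Proof** First consider an adapted recursion

$$Y_{i+1}-Y_i=\varepsilon^2(E_{i+1}-G_iH_i)Y_i+\varepsilon X_{i+1}+\varepsilon^2r_{i+1}.\tag{A.2}$$

Assume that $\mathbb E_iX_{i+1}=0$, that $Y_0$, $X_i$ and $r_i$ are bounded in every $L^p$, and that $\|E_{i+1}\|\le U_{i+1}$ and $\|\mathbb E_iE_{i+1}\|\le\delta'$. We claim that $Y_i$ is bounded in every $L^p$ if $\delta'$ is small enough.

The matrix $G_{i+1}^{-1/2}G_i^{1/2}-I$ is bounded by $\varepsilon^2U_{i+1}$ and has conditional mean $O(\varepsilon^4)$. So $\tilde Y_i=G_i^{-1/2}Y_i$ has increments $\Delta=\varepsilon^2\tilde E\tilde Y_i+\varepsilon\tilde X+\varepsilon^2\tilde r$. Here $\tilde X$ and $\tilde r$ have the properties of $X$ and $r$, and $\|\tilde E\|\le U_{i+1}$. Moreover,

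$$\mathbb E_i\tilde E=-G_i^{1/2}H_iG_i^{1/2}+O(\delta'+\varepsilon^2).$$

For even $p$, use

$$|\tilde Y+\Delta|^p\le|\tilde Y|^p+p|\tilde Y|^{p-2}\tilde Y^\top\Delta+C_p\big(|\tilde Y|^{p-2}|\Delta|^2+|\Delta|^p\big).$$

The inequalities of Hölder and Young then give $\mathbb E|\tilde Y_{i+1}|^p\le(1-c\varepsilon^2)\mathbb E|\tilde Y_i|^p+C_p\varepsilon^2$ for large $n$. This proves the claim.

Let $\chi$ be a smooth cutoff that equals one on the unit ball. In the recursion for $(\theta_i-\theta_i^\star)/\varepsilon$, replace $g(y,\phi^\star+e)$ by

$$\tilde g(e)=g+g_1e+\chi(e/\delta)\{g(y,\phi^\star+e)-g-g_1e\},$$

and call the solution $z_i$. All derivatives of $\tilde g$ of positive order have envelopes, and $\|\nabla\tilde g-g_1\|\le C\delta U_{i+1}$. Also, $\mathbb E_\psi ag_1\bar z=-G(Hz+H_{\theta\nu}v)$. For small $\delta$, the mean value formula therefore puts $z_i$ in the form (A.2), with $X=\zeta$.

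Every $x$-derivative of $z_i$ also satisfies (A.2). For a first derivative in a direction $\dot a$ the martingale term is $X=\dot ag$, and otherwise it is zero. The term $r$ is bounded by a polynomial in envelopes and lower derivatives, because each differentiation of $\tilde g(\varepsilon\bar z_i)$ produces a factor $\varepsilon$. Induction gives $z_i=\mathcal O(1)$.

It follows that $\max_i\sup_x|\varepsilon\bar z_i|=O_P(\varepsilon n^{1/p})$ for every $p$. With probability tending to one, the cutoff is thus never active. Taylor's formula for $\tilde g$ gives (A.1). ■

Let $\mathcal P$ be the class of polynomials in $z$ whose coefficients are smooth in $(\psi,x)$ and bounded together with their derivatives. Write $\xi=z-m$, and let $\langle F\rangle$ be the mean of $F$ under $z\sim\mathcal N(m,V(a,a))$. With $\nabla$ acting on $z$, define

$$\mathcal A_0F=-(GH\xi)^\top\nabla F+\tfrac12\mathbb E_\psi\zeta^\top\nabla^2F\zeta,$$

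$$\mathcal A_1F=\mathbb E_\psi\Big\{\big(\tfrac12ag_2[\bar z,\bar z]-\kappa z-\tilde u\big)^\top\nabla F+\zeta^\top\nabla^2F\,ag_1\bar z+\tfrac16\nabla^3F[\zeta,\zeta,\zeta]+\zeta^\top\partial_\eta\nabla F\Big\}.$$

**Lemma A.2**
*For $F\in\mathcal P$, evaluated along $(\psi_i,z_i)$,*

$$\varepsilon\sum\zeta^\top\nabla F+\varepsilon^2\sum\mathcal A_0F+\varepsilon^3\sum\mathcal A_1F=\mathcal O(1),\tag{A.3}$$

$$\frac1n\sum\big(F-\langle F\rangle\big)=\mathcal O(\varepsilon).\tag{A.4}$$

*The bounds hold uniformly for partial sums. Bound (A.4) also holds for polynomials in $(z(x),z(x'))$, where the Gaussian mean uses the cross-covariance $V(a,a')$.*

**Proof** By (3.1), (A.1) and Taylor's formula, the increment of $F(\psi_i,z_i)$ equals $\varepsilon\zeta^\top\nabla F+\varepsilon^2\mathcal A_0F+\varepsilon^3\mathcal A_1F$, plus a martingale difference of order $\mathcal O(\varepsilon^2)$, plus $\mathcal O(\varepsilon^4)$. Summing gives (A.3).

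On polynomials in $\xi$, the operator $\mathcal A_0$ is triangular with respect to degree. Its eigenvalues in degree $j\geq1$ are minus sums of $j$ eigenvalues of $GH$, so they are bounded away from zero. Since $\langle\mathcal A_0\,\cdot\rangle=0$, there is $F_1\in\mathcal P$ with $\mathcal A_0F_1=F-\langle F\rangle$. Apply (A.3) to $F_1$. Its first and third terms are $\mathcal O(\varepsilon^{-1})$, which gives (A.4). The stacked process $(z(x),z(x'))$ satisfies a recursion of the same form with block-diagonal drift, so the same proof applies to it. ■

Define $L_n^\star=\sum\ell(y_{i+1},\phi_i^\star)$ and

$$\rho=\tfrac14\mathbb E_\psi\zeta^\top G^{-1}\zeta+\tfrac12b^\top\Pi b+\tfrac12v^\top\tilde Hv,\qquad\rho_n(x)=\frac1n\sum\rho(\psi_i,x).$$

The first term of $\rho$ averages to $R_n(a)$ plus a quantity that does not depend on $x$.

**Proposition A.3**
*With probability tending to one, on $\mathcal N_M$,*

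$$L_n-L_n^\star=-\varepsilon^{-2}\rho_n+\varepsilon^{-1}Z_n+\mathcal O(1),\qquad\mathrm{KL}_n=\varepsilon^{-2}\rho_n+\mathcal O(\varepsilon^{-1}),\tag{A.5}$$

*where $Z_n=\mathcal O(1)$ is given by*

$$Z_n=\frac1{\sqrt n}\sum\Big\{\tfrac12\xi_i^\top(s+G^{-1}u)+b^\top\Pi u+v^\top\tilde s\Big\}+\frac1n\sum\big(b^\top\Pi\mu+\beta+\beta_2\big).\tag{A.6}$$

*Here $\beta_2$ is a polynomial in $(w,\kappa,v)$ without constant or linear terms, with coefficients smooth in $(\psi,a)$.*

**Proof** Expand $\ell(y_{i+1},\phi_i^\star+\varepsilon\bar z_i)$ to third order and cut off the remainder as in Lemma A.1. The centered second- and third-order terms sum to $\mathcal O(1)$. With $T=\mathbb E_\psi\nabla^3\ell$, we obtain

$$L_n-L_n^\star=\varepsilon\sum\nabla\ell^\top\bar z-\tfrac12\varepsilon^2\sum\bar z^\top\bar H\bar z+\tfrac16\varepsilon^3\sum T[\bar z,\bar z,\bar z]+\mathcal O(1).$$

Since $Hm+H_{\theta\nu}v=G^{-1}b$,

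$$\bar z^\top\bar H\bar z=\xi^\top H\xi+2\xi^\top G^{-1}b+b^\top\Pi b+v^\top\tilde Hv .$$

Take $F=\frac14\xi^\top G^{-1}\xi+\xi^\top\Pi b$, so that $\nabla F=\frac12G^{-1}\xi+\Pi b$. Direct substitution gives

$$-\tfrac12\bar z^\top\bar H\bar z=\mathcal A_0F-\rho,\qquad\nabla\ell^\top\bar z-\zeta^\top\nabla F=\tfrac12\xi^\top(s+G^{-1}u)+b^\top\Pi u+v^\top\tilde s .$$

Eliminate $\sum\mathcal A_0F$ by (A.3). The remaining term is $\varepsilon^3\sum F_2$, where $F_2=\frac16T[\bar z,\bar z,\bar z]-\mathcal A_1F$. By (A.4), it equals $\varepsilon^3\sum\langle F_2\rangle+\mathcal O(1)$.

To compute $\langle F_2\rangle$, substitute $\bar z=\bar m+\xi$, $\nabla^2F=\frac12G^{-1}$, $\nabla^3F=0$ and

$$\partial_\eta\nabla F=\tfrac12(\partial_\eta G^{-1})\xi-\tfrac12G^{-1}\partial_\eta m+\partial_\eta(\Pi b).$$

Terms that are odd in $\xi$ vanish, and these include all terms free of $(w,\kappa,v)$. The terms linear in $(w,\kappa,v)$ are $b^\top\Pi\mu+\beta$. The rest define $\beta_2$.

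For $\mathrm{KL}_n$, take conditional expectations in the Taylor expansion and use $\varepsilon^2\sum\mathcal A_0F=\mathcal O(\varepsilon^{-1})$. ■

A change of $n^{-c_\ast}$ in $\lambda$ changes $x$ by at most $n^{-3}$. Lemma A.1 and (A.5), applied on $\mathcal N_{2M}$, therefore show that *all points of $\Lambda\cap\mathcal N_M$ are stable* with probability tending to one.

## B Rate selection

Let $e_i=\phi_i(\lambda)-\phi_i^\star$, $d_i=\min(|e_i|,1)$ and $D(\lambda)=\sum d_i^2$.

**Lemma B.1**
*We have $\mathrm{KL}_n\ge cD$ on $\Lambda$. With probability tending to one, every stable $\lambda$ satisfies*

$$L_n(\lambda)-L_n^\star\le-cD(\lambda)+2n^{1/4}.$$

**Proof** Apply KL.2 to the range of $\pi$. Enlarge $\Theta_0$ so that it is convex and contains a neighborhood of the range of $\theta^\star$. Fix $\lambda$. Let $X_{i+1}$ be the log-likelihood ratio of observation $i+1$ if $\theta_i\in\Theta_0$, and its truncation from KL.2 otherwise. Then $X_{i+1}$ dominates that ratio, and

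$$\mathbb E_iX_{i+1}\le-cd_i^2,\qquad\mathbb E_i|X_{i+1}|^p\le C_pd_i^p .$$

The first claim follows.

Put $\tau=n^{-1/8}$ and $\tilde X=X1\{\tau|X|\le1\}$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get, for large $n$,

$$\mathbb E_ie^{\tau\tilde X_{i+1}}\le1-c\tau d_i^2+C\tau^2d_i^2\le e^{-c\tau d_i^2/2}.$$

Hence $\mathbb P(\sum\tilde X_{i+1}>-cD/2+n^{1/4})\le\exp(-n^{1/8})$. The probability that $\tilde X_{i+1}\ne X_{i+1}$ for some $i$ is smaller than any power of $1/n$.

Take a union bound over a deterministic $n^{-c_\ast}$-net of $\Lambda$ of polynomial size. Moving from a stable point to a nearest net point changes $L_n$ by at most $1$ and $D$ by at most $4$. ■

**Lemma B.2**
*For all $p_0,\delta>0$ there is $c>0$ such that, with probability at least $1-\delta$ for large $n$, every $(\omega,K)$ satisfies*

$$\#\{i:|\omega-K\theta_i^\star|<c(|\omega|+\|K\|)\}<p_0n/2 .$$

**Proof** Fix $t$ and a proper affine subspace determined by the path up to time $t$. By KL.3 and the occupation time formula, $\theta^\star$ almost surely spends no time in that subspace after $t$. Induction and Fubini's theorem show that, almost surely, $\theta^\star(t_0),\dots,\theta^\star(t_k)$ are affinely independent for almost all $(t_0,\dots,t_k)$. Thus, almost surely, no hyperplane has positive occupation time.

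By compactness, the supremum over unit vectors $(q_0,q)$ of the time spent in $\{|q_0-q^\top\theta^\star|\le c\}$ tends to zero as $c\downarrow0$. Skorokhod's representation transfers this to the discrete paths. Apply it to the largest row of $(\omega,K)$. ■

The next lemma is the central step. It requires no stability.

**Lemma B.3**
*For all $M_0,\delta>0$ there is $M$ such that, with probability at least $1-\delta$ for large $n$, every $\lambda\in\Lambda$ with $D(\lambda)\le M_0\sqrt n$ lies in $\mathcal N_M$.*

**Proof** The bound on $\nu$ follows from $d_i\ge\min(|\nu-\nu^\circ|,1)$.

*I. An event that does not involve $\lambda$.* For $N\le n^{2/3}$ and $i<n-2N$, set

$$P_i=\sum_{j=i}^{i+N-1}g(y_{j+1},\phi_j^\star),\qquad P_i'=P_{i+N}-P_i,\qquad\Xi_i=\theta_{i+2N}^\star-2\theta_{i+N}^\star+\theta_i^\star .$$

Call $i$ *regular* if

$$|P_i|+|P_{i+N}|\le C_0\sqrt N,\qquad\max_{j\le2N}|\theta_{i+j}^\star-\theta_i^\star|\le C_0\sqrt{N/n},\qquad\sum_{j=1}^{2N}U_{i+j}^2\le C_0N .$$

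Let $q$ be a unit vector and $\psi_i\in\Psi_0$. By KL.3, the conditional second moments of $N^{-1/2}q^\top P_i'$ and $(n/N)^{1/2}q^\top\Xi_i$ are bounded below. Their conditional fourth moments are bounded above. By the Paley–Zygmund inequality, each exceeds $2c_0$ in absolute value with conditional probability at least $3p_0$, for some $c_0,p_0>0$. Choose $C_0$ so that $i$ is irregular with conditional probability at most $p_0$.

Apply Azuma's inequality along each residue class modulo $2N$, counting positions with $\psi_i\notin\Psi_0$ as successes. Each class has at least $n^{1/3}/3$ elements. Take a union bound over the classes, over $N$, and over a finite net of unit vectors of mesh $c_0/(3C_0)$. Outside an event of vanishing probability, if the chain stays in $\Psi_0$, then for all $N$ and $q$:

- (a) at least $p_0n$ regular positions have $|q^\top P_i'|\ge c_0\sqrt N$;
- (b) at least $p_0n$ regular positions have $|q^\top\Xi_i|\ge c_0\sqrt{N/n}$.

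We intersect this event with that of Lemma B.2. The rest of the proof is deterministic.

*II. Two window inequalities.* Fix $\lambda$ with $D(\lambda)\le M_0n\varepsilon^2$, and put $\sigma=\|A\|+|\omega|+\|K\|+\varepsilon^2$. Call $i$ *accurate* if

$$\max(d_i,d_{i+N},d_{i+2N})\le M_1\varepsilon,\qquad\sum_{j=0}^{2N}d_{i+j}^2\le M_1^2N\varepsilon^2 .$$

By Markov's inequality, all but $p_0n/2$ positions are accurate for a suitable $M_1=M_1(M_0,p_0)$.

Choose $\delta_0\le1$ so that $U$ bounds $g$ and its derivative within distance $\delta_0$ of $\phi^\star$. Suppose that $\sigma N$ is bounded by a constant and that $i$ is regular and accurate. We claim that $|e_j|\le\delta_0$ on the whole window $[i,i+2N]$ for large $n$.

Otherwise, consider the $l$ steps from the last visit to $\{|e|\le\delta_0/2\}$ until the first exit from $\{|e|\le\delta_0\}$. Accuracy gives $l\le CN\varepsilon^2$. Each step has size at most $C\sigma U_{j+1}$, so

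$$\delta_0/2\le C\sigma\sqrt{lN}\le C\sigma N\varepsilon\to0,$$

a contradiction.

Now sum (3.2) over each half of the window. In the drift, replace $\theta_j$ by $\theta_i^\star$. In $g$, replace $\phi_j$ by $\phi_j^\star$. By the Cauchy–Schwarz inequality, the first half and the difference of the two halves give, for every unit vector $q$,

$$\big|q^\top\{N(\omega-K\theta_i^\star)+AP_i-(\theta_{i+N}^\star-\theta_i^\star)\}\big|\le r_q,\tag{B.1}$$

$$\big|q^\top(AP_i'-\Xi_i)\big|\le r_q,\tag{B.2}$$

where

$$r_q=C_1\big\{\varepsilon+|Aq|N\varepsilon+\|K\|N(\varepsilon+\sqrt{N/n})\big\}.$$

The constant $C_1$ does not depend on the bound for $\sigma N$.

*III. Upper bounds.* Take $N=\lceil1/\sigma\rceil$. Then $1\le\sigma N\le C$, $\sqrt{N/n}\le2\varepsilon$ and $r_q\le C\varepsilon$. Let $q$ be a leading eigenvector of $A$. At an accurate position from (a), inequality (B.2) gives $\|A\|\sqrt N\le C\varepsilon$.

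Inequality (B.1) then gives $N|\omega-K\theta_i^\star|\le C\varepsilon$ at $p_0n/2$ positions or more. By Lemma B.2, $N(|\omega|+\|K\|)\le C\varepsilon$. Consequently

$$\sigma\le\varepsilon^2+C\varepsilon\sqrt\sigma+C\varepsilon\sigma .$$

Thus $\sigma\le C\varepsilon^2$, and therefore $|\omega|+\|K\|\le C\varepsilon\sigma\le C\varepsilon^3$.

*IV. Lower bound.* Let $\alpha$ be the smallest eigenvalue of $A$, with unit eigenvector $q$. Take $N=\lceil M\varepsilon^{-2}\rceil$, for which $\sigma N$ is bounded by Part III. Suppose that $\alpha\le\varepsilon^2/M$. At an accurate position from (b), inequality (B.2) gives

$$c_0\sqrt M\,\varepsilon\le C_0\alpha\sqrt N+r_q\le(2C_0+3C_1+o(1))\,\varepsilon .$$

This is false for large $M$, so $\alpha>\varepsilon^2/M$. ■

**Proof of Theorem 1** The point $x=(I,0,0,0)$ belongs to $\Lambda$ for large $n$ and is stable with probability tending to one. By (A.5), $L_n(\hat\lambda)\ge L_n^\star-O_P(\sqrt n)$. Lemma B.1 gives $D(\hat\lambda)=O_P(\sqrt n)$, and Lemma B.3 completes the proof. ■

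## C Weak convergence

**Proof of Theorem 2**

*I. The limit of $Z_n$.* Let $Z_n^0(x)=\frac12n^{-1/2}\sum\xi_i^\top(s+G^{-1}u)$. Take its partial sum processes at finitely many points $x$. Stack them with $\psi_{\lfloor nt\rfloor}$ and with the partial sums of $n^{-1/2}\tilde s$ and $n^{-1/2}b^\top\Pi u$.

By (A.4), the predictable covariation of $Z_n^0(x)$ and $Z_n^0(x')$ is the Riemann sum of (4.4) plus $\mathcal O(\varepsilon)$. The covariation of $Z_n^0(x)$ with each remaining component is an average of a linear function of $\xi_i$, so it is $\mathcal O(\varepsilon)$. These bounds hold in every $L^p$ for all partial sums, so the errors vanish uniformly in time. All other characteristics are Riemann sums of smooth functions of $\psi_i$, and the maximal jumps vanish in every $L^p$.

The diffusion approximation of Appendix A now gives joint convergence. The limiting diffusion matrix is block diagonal and depends only on $\psi$. Hence, given $(\psi,\mathcal M)$, the limit $Z^0$ is centered Gaussian with covariance $\Gamma$. Since $\Gamma$ does not involve $(w,\kappa,v)$, the field $Z^0$ depends only on $a$.

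The bound $Z_n=\mathcal O(1)$ gives tightness in $C^2(\mathcal N_M)$. In that space, jointly with the path,

$$Z_n(x)\Rightarrow Z^0(a)+\int b^\top\Pi\,d\theta^\star+v^\top\mathcal M(1)+\int(\beta+\beta_2)\,dt .\tag{C.1}$$

At the same time, $\rho_n$ converges in $C^2$ and $a_n\Rightarrow a^\circ$.

*II. The rate.* Let $x_n=(a_n,0,0,0)$, and let $\hat x$ be the coordinates of $\hat\lambda$. For large $M$, both points lie in $\mathcal N_{M/2}$ with probability close to one. Strong convexity of $R_n$ on $\mathcal N_M$ and Lemma B.2 give

$$\rho_n(x)-\rho_n(x_n)\ge c_n|x-x_n|^2\quad\text{on }\mathcal N_M,\qquad c_n^{-1}=O_P(1).\tag{C.2}$$

Since $L_n(\hat x)\ge L_n(x_n)-o_P(1)$, expansion (A.5) yields

$$c_n\varepsilon^{-2}|\hat x-x_n|^2\le O_P(\varepsilon^{-1})|\hat x-x_n|+o_P(1).$$

Therefore $\hat x-x_n=O_P(\varepsilon)$.

*III. The limit of the maximizer.* The remainder in (A.5) has a gradient of order $O_P(1)$. So, uniformly for bounded $\tau$,

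$$L_n(x_n+\varepsilon\tau)-L_n(x_n)=\tau^\top\nabla Z_n(x_n)-\tfrac12\tau^\top\nabla^2\rho_n(x_n)\tau+o_P(1).$$

By ML.1, the local constraint is $\tau\in\mathcal S\times\mathcal K\times\mathbb R^r$. The quadratic converges jointly to a strictly concave quadratic. Its maximizer on this closed convex set is unique and continuous in the coefficients. This maximizer is therefore the weak limit of

$$\frac{\hat x-x_n}\varepsilon=\big(n^{1/4}(\sqrt n\hat A-a_n),\ n\hat\omega,\ n\hat K,\ \sqrt n(\hat\nu-\nu^\circ)\big).$$

The Hessian of $\rho_n$ at $x_n$ is block diagonal in $a$, $(w,\kappa)$ and $v$. At $(a^\circ,0,0,0)$, the $a$-gradient of (C.1) is $\nabla Z^0(a^\circ)$. As $a^\circ$ is a function of $\psi$, this gradient is conditionally normal with covariance $\Omega$. Maximizing each block separately gives (i)–(iii). ■

**Proof of Corollary 1** For $k=1$, equations (4.1) and (4.4) give

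$$\Gamma(a,a')=\frac14\int\frac{(aa'S^2J+\Sigma)^2-(a+a')^2S^2(\mathbb E_\psi su)^2}{(a+a')\,aa'\,S^3H}\,dt .$$

The leverage term is proportional to $1/a+1/a'$, so its mixed derivative vanishes. At $a'=a$, the mixed derivatives of $aa'/(a+a')$, $1/(a+a')$ and $1/((a+a')aa')$ are $1/(4a)$, $1/(4a^3)$ and $5/(4a^5)$. Hence

$$\Omega=\frac1{16a^\circ}\int\frac{SJ^2}H(1+2\varrho+5\varrho^2)\,dt .$$

Minimizing $R$ gives the stated $a^\circ$ and $R''(a^\circ)=(2a^\circ)^{-1}\int SJ\,dt$. The variance is $\Omega/R''(a^\circ)^2$. ■

## D Optimality

**Proof of Theorem 3** By (A.5), $\mathrm{KL}_n(x_n)=O_P(\sqrt n)$. Since $\mathrm{KL}_n\ge cD$, Lemma B.3 confines all parameters with a smaller loss to some $\mathcal N_M$, with probability close to one. On that set, (A.5) and (C.2) give

$$\mathrm{KL}_n(x)-\mathrm{KL}_n(x_n)\ge c_n\varepsilon^{-2}|x-x_n|^2-O_P(\varepsilon^{-1})|x-x_n|\ge-O_P(1).$$

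Because $\hat x-x_n=O_P(\varepsilon)$ and $\nabla\rho_n(x_n)=0$, the same expansion gives $\mathrm{KL}_n(\hat x)-\mathrm{KL}_n(x_n)=O_P(1)$. This proves the first claim. For the second, Lemma A.1 gives

$$|\theta_i(\hat x)-\theta_i(x_n)|\le\varepsilon\|z_i\|_{C^1}|\hat x-x_n|=O_P(\varepsilon^2).\qquad■$$

**Proof of Theorem 4(i)–(iii)** Here $J=H$, $a_n=a^\circ=W$ and $R''(W)=\mathcal I$. Equation (4.1) becomes

$$aHV+VHa'=aHa'+WHW .$$

It has the solution $V=W$ whenever $a=W$ or $a'=W$, so both first derivatives of $V$ vanish at $(W,W)$. The mixed derivative $\ddot V$ in the direction $\dot W$ solves $WH\ddot V+\ddot VHW=\dot WH\dot W$. Multiplying by $W^{-1}$ and taking traces gives $\operatorname{tr}(H\ddot V)=\mathcal I[\dot W,\dot W]$.

The expectation in (4.4) is $H+a^{-1}\Sigma a'^{-1}$. At $(W,W)$ it has value $2H$ and mixed derivative $W^{-1}\dot WH\dot WW^{-1}$. Thus $\Omega=\frac14(2\mathcal I+2\mathcal I)=\mathcal I$, which proves (i).

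At $a=W$ we have $\Pi=\Sigma^{-1}$ and $V=W$. Write $\tau(q)=\mathbb E_\psi\nabla^3\ell[q,\xi,\xi]$. Differentiating the constant matrix $\bar H$ in $\psi_j$ gives

$$\mathbb E_\psi s_j\nabla^2\ell=-\mathbb E_\psi\partial_{\theta_j}\nabla^2\ell .$$

The differentiation is valid by Fubini's theorem, because the differentiated integrand has locally bounded $L^1$ norm and a continuous integral. Furthermore, $\partial_\eta b=-\kappa u$ and $W^{-1}\partial_\eta m=\Pi\,\partial_\eta b$. The five terms of (4.5) therefore equal

$$\tfrac12\tau(\bar m),\qquad-\tfrac12\tau(W\Pi b,0),\qquad-\tfrac12\tau(\bar m)+\tfrac12\operatorname{tr}\kappa,\qquad\tfrac12\tau(\bar m)+\tfrac12\operatorname{tr}\kappa,\qquad-\operatorname{tr}\kappa .$$

Since $\bar m-(W\Pi b,0)=\bar v$, their sum is $\frac12\tau(\bar v)$. This does not involve $(w,\kappa)$, which proves (ii). Finally, $\mathbb E_\psi\tilde s\tilde s^\top=\tilde H$ is constant and $\mathbb E_\psi\tilde s\eta^\top=0$, which proves (iii). ■

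Part (iv) requires an upper bound on the Fisher information of the hidden model.

**Lemma D.1**
*Fix $\dot W$, and let $I_n(t)$ be the Fisher information about $t$ in $(y_1,\dots,y_n)$ when the parameter is $W+\varepsilon t\dot W$. Then $I_n(t)\le\mathcal I[\dot W,\dot W]+o(1)$, uniformly for bounded $t$.*

**Proof** The score of the observations is the conditional expectation, given the observations, of the score of the complete data. We may therefore add to the complete score any term with conditional expectation zero. The second moment of the result still bounds the information.

Differentiate with respect to $\varepsilon t$, and let $\Sigma$ and $\dot\Sigma$ denote the state covariance and its derivative at the current parameter. Split time into blocks of length $N=\lfloor M\varepsilon^{-2}\rfloor$, extending the sample to complete the last block.

*I. Coordinates in a block.* Index one block by $i=0,\dots,N$. The variables

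$$X_i=\varepsilon^{-2}\big(\psi_i-\psi_{i-1}-\varepsilon^4f(\psi_{i-1})\big)$$

are i.i.d. $\mathcal N(0,\Sigma)$. So are $\hat X_j=\sum_{i=1}^Nc_j(i)X_i$ for $0\le j<N$, where $c_0=N^{-1/2}$ and $c_j(i)=\sqrt{2/N}\cos(\pi j(i-\frac12)/N)$. The complete score of the block is $\sum_jq(\hat X_j)$, where

$$q(X)=X^\top QX-\operatorname{tr}(Q\Sigma),\qquad Q=\tfrac12\Sigma^{-1}\dot\Sigma\Sigma^{-1}.$$

For $j\ge1$, set

$$\sigma_j(i)=\varepsilon^2\sum_{l=1}^ic_j(l)=\varepsilon^2\sqrt{\frac2N}\,\frac{\sin(\pi ji/N)}{2\sin(\pi j/2N)}.$$

These vectors are orthogonal and vanish at both endpoints. They satisfy $|\sigma_j(i)|\le\varepsilon\sqrt M/j$. Their squared norms $\gamma_j$ are at most $M^2/(4j^2)$ and converge to $M^2/(\pi j)^2$.

Let $T_j=\sum_i\sigma_j(i)s_{i+1}$. Given the state path, the $T_j$ are centered and uncorrelated, with covariances $\gamma_jH$.

*II. Terms with conditional mean zero.* Let $D_j$ be the derivative at zero, with respect to $e\in\mathbb R^k$, under the shift $\psi_i\mapsto\psi_i+\sigma_j(i)e$. The observations and the other blocks are held fixed. If $p$ is the complete-data density, then

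$$D_j\hat X_j=I+O(\varepsilon^2/j),\qquad D_j\log p=-\Sigma^{-1}\hat X_j+T_j+O_{L^4}(\varepsilon^2/j).\tag{D.1}$$

Both errors come from the bounded derivative of $f$. The first is bounded by the Cauchy–Schwarz inequality. The second is a martingale sum with weights of order $\varepsilon^2\sigma_j(i)$.

For the vector fields $F_j$ chosen below, integration by parts shows that $\operatorname{tr}(D_jF_j)+F_j^\top D_j\log p$ has mean zero given all observations and all states outside the interior of the block. Define the corrected block score

$$\mathcal U=\sum_{j\ge0}q(\hat X_j)+\sum_{j\ge1}\big\{\operatorname{tr}(D_jF_j)+F_j^\top D_j\log p\big\}.$$

Across blocks, these are martingale differences. Hence

$$I_n(t)\le\varepsilon^2\sum_{\text{blocks}}\mathbb E\,\mathcal U^2.\tag{D.2}$$

*III. High frequencies.* Fix $j_0$. For $j>j_0$ take $F_j=\Sigma Q\hat X_j$. By (D.1), the added term cancels $q(\hat X_j)$ and leaves $F_j^\top T_j$. The errors sum to $O_{L^2}(\varepsilon^2\log n)$. Conditioning on the state path gives

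$$\mathbb E\Big(\sum_{j>j_0}F_j^\top T_j\Big)^2\le C\sum_{j>j_0}\gamma_j\le CM^2/j_0 .$$

*IV. Low frequencies.* Let $\bar\psi_i$ interpolate the endpoints of the block linearly, and put

$$Y_j=\sum_i\sigma_j(i)\nabla_\theta\ell\big(y_{i+1},(\bar\psi_i,\nu^\circ)\big).$$

Then $D_jY_j=0$. Uniformly for starting points in a compact set,

$$\psi_i-\bar\psi_i=\sum_{l\ge1}\sigma_l(i)\hat X_l+O_P(\varepsilon^2),\qquad\max_i|\psi_i-\bar\psi_i|=O_P(\varepsilon).$$

Expand the score in $Y_j$ around $\psi_i$. Replacing the Hessians by $-H$ causes an error with conditional variance $O_P(\varepsilon^2)$. The drift and the Taylor remainder contribute $O_P(N\varepsilon^3)=O_P(\varepsilon)$. Orthogonality then gives

$$Y_j=T_j+\gamma_jH\hat X_j+o_P(1).$$

By Lyapunov's central limit theorem, applied given the state path, $T_1,\dots,T_{j_0}$ are asymptotically normal, and independent of each other and of $\hat X_0,\dots,\hat X_{j_0}$. In this Gaussian limit, $\hat X_j$ given $Y_j$ is $\mathcal N(P_jY_j,P_j)$, where $P_j=(\Sigma^{-1}+\gamma_jH)^{-1}$. Also,

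$$-\Sigma^{-1}\hat X_j+T_j=-P_j^{-1}(\hat X_j-P_jY_j).$$

For $1\le j\le j_0$ take $F_j=P_jQ(\hat X_j+P_jY_j)$. In the limit, the contribution of frequency $j$ to $\mathcal U$ becomes

$$Y_j^\top P_jQP_jY_j+\operatorname{tr}(QP_j)-\operatorname{tr}(Q\Sigma)=\mathbb E[q(\hat X_j)\mid Y_j].$$

This is the score of a single $\mathcal N(0,\Sigma+(\gamma_jH)^{-1})$ observation. Its second moment is

$$\tfrac12\operatorname{tr}\Big\{\big[(\Sigma+(\gamma_jH)^{-1})^{-1}\dot\Sigma\big]^2\Big\}.\tag{D.3}$$

To justify convergence of second moments, clip the coordinates of $Y_j$ in $F_j$ at a large constant. By EF.1 the $T_j$ have bounded fourth moments. The squared low-frequency contributions are then uniformly integrable, uniformly in the starting point. The expected fraction of blocks that start outside a large compact set is arbitrarily small. We let $n\to\infty$, then remove the clipping, and then let $j_0\to\infty$.

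*V. Summation.* Choose coordinates in which $H=I$ and $W=\operatorname{diag}(w_l)$. Then $\Sigma=W^2$ and $\dot\Sigma_{ll'}=(w_l+w_{l'})\dot W_{ll'}$. The terms (D.3) decrease in $j$, so their sum is at most

$$\frac M{2\pi}\sum_{l,l'}\int_0^\infty\frac{\dot\Sigma_{ll'}^2\,d\tau}{(w_l^2+\tau^2)(w_{l'}^2+\tau^2)}=M\sum_{l,l'}\frac{(w_l+w_{l'})\dot W_{ll'}^2}{4w_lw_{l'}}=M\,\mathcal I[\dot W,\dot W].$$

Frequency zero adds a constant that does not depend on $M$. There are $(1+o(1))\varepsilon^{-2}/M$ blocks, so (D.2) gives

$$\limsup_{n\to\infty}I_n(t)\le\mathcal I[\dot W,\dot W]+C/M .$$

All steps are uniform for bounded $t$. Let $M\to\infty$. ■

**Proof of Theorem 4(iv)** Choose $\dot W=\mathcal I^{-1}\Upsilon/\mathcal I^{-1}[\Upsilon,\Upsilon]$. Then $\operatorname{tr}(\Upsilon\dot W)=1$ and $\mathcal I[\dot W,\dot W]=1/\mathcal I^{-1}[\Upsilon,\Upsilon]$. In the submodel of Lemma D.1, estimate $t$ by clipping $\varepsilon^{-1}(T_n-\operatorname{tr}(\Upsilon W))$ to $[-t_0,t_0]$.

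Give $t$ the prior density $t_0^{-1}\cos^2(\pi t/2t_0)$ on this interval, which has Fisher information $\pi^2/t_0^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the average Fisher information plus the prior information. By regularity and bounded convergence, the upper limit of this Bayes risk is at most the second moment of the limit law. By Lemma D.1, that second moment is therefore at least

$$\big(\mathcal I[\dot W,\dot W]+\pi^2/t_0^2\big)^{-1}.$$

Letting $t_0\to\infty$ gives the bound.

The estimates in Appendices A–C are uniform for $\Sigma$ in compact sets of positive definite matrices. The diffusion approximation also applies along $\Sigma_n\to\Sigma$. Hence part (i) holds along $W_n$, with centering $a_n=W_n$. So $\operatorname{tr}(\Upsilon\sqrt n\hat A)$ is regular and attains the bound. ■
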